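# Fair Orientations without Additivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of indivisible items when each item may go only to an agent to whom it is relevant. For additive valuations, Sun, Wang, and Li showed that every agent can obtain, up to one item, the value she would get if each item were split evenly among its relevant agents. We remove the assumption of additivity, using an ordinal benchmark, the *rotation share*, which is at least their share for additive valuations. For arbitrary relevance, all agents can obtain the rotation share up to one item if the valuations are doubly monotone, and up to one addition and one removal if they are arbitrary set functions. Both results extend to arbitrary rational item-specific entitlements.

If the valuations are monotone and subadditive and every item is relevant to at most $r$ agents, each agent can obtain a $1/r$ fraction of her value for her relevant items, after at most $r-1$ of them are set aside. This is tight, and the factor $1/r$ was previously known only when $r$ is a power of two. The proofs are homological and do not give efficient algorithms.

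## 1 Introduction

Proportionality is one of the oldest criteria of fair division. It promises each participant a share that is fixed in advance and does not depend on what the others want. When items are indivisible, the promise can be kept only approximately. The usual relaxation, proportionality up to one item (PROP1), lets an agent add or remove one item before comparing her bundle with her share.

In many applications, an item can go only to certain agents. A shift must be covered by someone qualified for it, and a road must be repaired by a district that it borders. Such an item is *relevant* to these agents, and an allocation that respects relevance is an *orientation*. Sun, Wang, and Li [23] argued that the proportional share should reflect this structure. If $E_i$ is the set of items relevant to agent $i$, and item $e$ is relevant to $n_e$ agents, their share is

$$\mathsf{PROP}_i=\sum_{e\in E_i}\frac{v_i(e)}{n_e}.$$

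They proved that PROP1 orientations always exist for additive valuations. For goods on multigraphs, they also proved that every agent can get half the value of all but one of her relevant items, a property they call SPROP1.

Both the share and the proofs depend on additivity. However, shifts can be complements or substitutes, and the same job can be welcome in a light schedule and a burden in a heavy one. Envy-based notions do not fill this gap. Orientations that are envy-free up to one item (EF1) exist for monotone goods [14], but such an orientation may give the center of a star none of her edges. For chores, they need not exist [23].

In this paper, we show that a share guarantee of the same strength holds without additivity and, at the price of a second item, without any assumption on the valuations.

### 1.1 Our Contribution

Suppose that the allocation were repeated over several rounds, and that agent $i$ held each item $e\in E_i$ in exactly a $1/n_e$ fraction of them. We call her sequence of bundles a *rotation*. Her *rotation share* $\mathsf{RS}_i$ is the largest value that she reaches in at least one round of every shortest rotation. This share depends only on how she ranks bundles of relevant items. For additive valuations, $\mathsf{RS}_i\ge\mathsf{PROP}_i$. Without relevance constraints, it is the minimax share [9, 10].

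**Proportionality.** Our main results are the following.

- For doubly monotone valuations, which include monotone goods, monotone chores, and mixtures of the two, some orientation gives every agent her rotation share up to one item (Theorem 3.1).
- For arbitrary valuations, some orientation gives every agent her rotation share up to one addition and one removal. It can be chosen *balanced*: agent $i$ receives $\sum_{e\in E_i}1/n_e$ items, rounded up or down (Theorem 3.2). Balanced orientations can require both changes, but on multigraphs one change suffices.

The number of changes does not depend on the number of agents, the number of items, or the numbers $n_e$. Apart from the refinement for multigraphs, the results also hold when the fractions $1/n_e$ are replaced by any rational fractional allocation. They are thus non-additive counterparts of the classical rounding theorems [5, 19].

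**Strong proportionality.** For monotone goods, suppose that every item of $E_i$ is relevant to at most $r_i$ agents.

- In some orientation, every agent $i$ can divide the relevant items that she did not receive into $r_i-1$ bundles, none of which she envies by more than one item (Theorem 4.1).
- If the valuations are also subadditive, some Pareto optimal orientation satisfies $v_i(\pi_i)\ge v_i(E_i\setminus X_i)/r_i$ for every $i$, where $|X_i|\le r_i-1$. This is tight (Theorem 4.2).

The second result extends SPROP1 to all hypergraphs and all monotone subadditive valuations. It also removes the power-of-two restriction from Feige's rounding theorem for multi-allocations [16].

**Envy-freeness for chores.** The analogue of Theorem 4.1 holds for monotone chores if every item of $E_i$ is relevant to at least $r_i\ge2$ agents (Theorem 5.1).

**Techniques.** We describe each agent by the family of bundles that she rejects, and ask whether this family supports a certain chain map over $\mathbb F_2$. If it does, a Hall-type argument produces a rotation consisting of nearly rejected bundles, contrary to the definition of her share. If it does not, linear duality provides a certificate. The main new step is that the certificates of different agents can be multiplied, and their product forces an orientation that nobody rejects.

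Our results concern existence. Unlike the additive theorem of [23], Theorems 3.1 and 3.2 provide neither a polynomial-time algorithm nor Pareto optimality.

### 1.2 Other Related Work

The closest result is due to Feige [16]. Given monotone subadditive valuations and bundles in which every item appears at most $d$ times, he makes the bundles disjoint while keeping a $1/d$ fraction of each agent's value, up to one item, provided that $d$ is a power of two. Other values of $d$ are rounded up, which can cost almost a factor of two. His argument handles $d=2$ by a picking game and then halves repeatedly, so the multigraph case of Section 4 is essentially his. Such rounding is used in recent work on subadditive maximin shares [20, 25, 26]. The constant-factor results [25, 26] use $d=2$, and we do not improve their constants.

For additive valuations, rounding up to one item goes back to [5, 19] and underlies the PROP1 results of [4, 23]. Chekuri et al. [11] extend it to monotone submodular valuations, with the multilinear extension as the benchmark. The non-additive discrepancy bounds of [15, 18] apply to general Lipschitz functions, with an error that grows with the size of the instance.

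Without relevance constraints, EF1 allocations exist for doubly monotone valuations [6]. Bilò et al. [7] obtain envy-freeness up to one good and one chore for non-negative or non-positive valuations. They also describe an extension by Dupré la Tour and Igarashi to arbitrary signs, for identical agents or a prime-power number of agents. Balanced allocations are studied in [24]. Bogomolnaia and Moulin [9] guarantee the minimax share of a divisible resource to equally entitled agents with continuous preferences. For other fairness notions on graphs, see [12, 13, 21].

Our covering argument is a form of the topological Hall theorem of Aharoni and Haxell [2], in the homological setting of Meshulam [22] and the matroid version of Aharoni and Berger [1]. Haxell and Szabó [17] applied topological Hall theorems to additive max-min allocation.

## 2 Preliminaries

### 2.1 The Orientation Model

Write $[k]=\{1,\dots,k\}$. There are agents $N=[n]$ and a set $E$ of $m$ items. Agent $i$ has a non-empty set $E_i\subseteq E$ of relevant items and a valuation $v_i:2^{E_i}\to\mathbb R$ with $v_i(\emptyset)=0$. Let $N_e=\{i:e\in E_i\}$ and $n_e=|N_e|\ge1$. In the *multigraph* model, $n_e=2$ for all $e$.

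A valuation is *doubly monotone* if $E_i$ splits into goods $G_i$ and chores $C_i$ such that adding a good never lowers the value of a bundle and adding a chore never raises it. In a *goods-instance*, $G_i=E_i$ for all $i$. In a *chores-instance*, $C_i=E_i$ for all $i$. A valuation is *subadditive* if $v_i(A\cup B)\le v_i(A)+v_i(B)$ for all disjoint $A,B$.

An *orientation* is a partition $\pi=(\pi_1,\dots,\pi_n)$ of $E$ with $\pi_i\subseteq E_i$. Parts of partitions may be empty. An orientation is *Pareto optimal* if no orientation makes some agent better off and nobody worse off.

An *entitlement vector* consists of rational numbers $x_{ie}\ge0$, for $e\in E_i$, with $\sum_{i\in N_e}x_{ie}=1$ for every $e$. The *uniform* entitlements are $x_{ie}=1/n_e$. For a vector $y$, we write $y(S)=\sum_{e\in S}y_e$. An orientation is *balanced* if $\lfloor x_i(E_i)\rfloor\le|\pi_i|\le\lceil x_i(E_i)\rceil$ for all $i$.

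### 2.2 Solution Concepts

Let $q_i$ be the least positive integer such that $q_ix_{ie}$ is an integer for all $e\in E_i$.

**Definition 2.1.** A *rotation* for agent $i$ is a sequence $(B_1,\dots,B_{q_i})$ of subsets of $E_i$ in which each $e\in E_i$ appears exactly $q_ix_{ie}$ times. Her *rotation share* is

$$\mathsf{RS}_i=\min_{\text{rotations }(B_1,\dots,B_{q_i})}\ \max_{j\in[q_i]}v_i(B_j).$$

If $v_i$ is additive, the bundles of every rotation have average value $\sum_e x_{ie}v_i(e)$. Hence $\mathsf{RS}_i\ge\mathsf{PROP}_i$ under uniform entitlements. If $x_{ie}=1/r$ for all $e\in E_i$, the rotations are the partitions of $E_i$ into $r$ bundles. In that case, $\mathsf{RS}_i\ge v_i(E_i)/r$ for every subadditive $v_i$, monotone or not.

Two sets $A,B$ are *within one item* if $|A\triangle B|\le1$. They are *within one exchange* if $|A\setminus B|\le1$ and $|B\setminus A|\le1$.

**Definition 2.2.** An orientation $\pi$ is *RS1* if every agent $i$ has a set $B\subseteq E_i$ within one item of $\pi_i$ such that $v_i(B)\ge\mathsf{RS}_i$. It is *RS(1,1)* if the same holds with $B$ within one exchange of $\pi_i$.

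For additive valuations and uniform entitlements, RS1 implies PROP1 as defined in [23].

The next notion adapts epistemic envy-freeness [3] to the items relevant to one agent.

**Definition 2.3.** A bundle $A\subseteq E_i$ is *EEF1($r$)* for agent $i$ if $E_i$ has a partition $(A,P_2,\dots,P_r)$ such that, for each $j$, some $X\subseteq A\cup P_j$ with $|X|\le1$ satisfies $v_i(A\setminus X)\ge v_i(P_j\setminus X)$.

By monotonicity, we may take $X\subseteq P_j$ for goods and $X\subseteq A$ for chores.

## 3 The Rotation Share and Its Relaxations

In this section, we prove the two main theorems and then show the limits of their guarantees.

**Theorem 3.1.** *For arbitrary relevance, any entitlement vector, and doubly monotone valuations, an RS1 orientation exists.*

**Theorem 3.2.** *Let the valuations be arbitrary.*

1. *For arbitrary relevance and any entitlement vector, a balanced RS(1,1) orientation exists.*
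2. *For multigraphs with uniform entitlements, a balanced RS1 orientation exists.*

### 3.1 Rich Families

A *profile* on a finite set $W$ is a function $h:2^W\to\mathbb Z_{\ge0}$ with $h(\emptyset)=0$. Appendix A defines when a family $\mathcal F\subseteq2^W$ is *$h$-rich*. Informally, such a family behaves like the independent sets of a matroid in which every set $S$ has rank at least $h(S)$. The notion is invariant under renaming elements. Beyond this, we use only the following properties, which are proved in the appendix.

**Lemma 3.3.** *Let $g,h$ be profiles on $W$.*

*(i) An $h$-rich family is non-empty. It stays rich if the family is enlarged or the profile is decreased. On a ground set $W'\supseteq W$, it is rich for the profile $S\mapsto h(S\cap W)$.*

*(ii) The independent sets of a matroid with rank function $\rho$ form a $\rho$-rich family.*

*(iii) If $\mathcal F$ is $h$-rich and $\mathcal G$ is $g$-rich, then $\{A\cup B:A\in\mathcal F,\ B\in\mathcal G,\ A\cap B=\emptyset\}$ is $(h+g)$-rich.*

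*(iv) Suppose that $k-|W\setminus S|\le h(S)\le k$ for all $S\subseteq W$. If $\mathcal F$ is $h$-rich, then so is the family of all subsets of the $k$-element members of $\mathcal F$.*

*(v) Let $W$ be the disjoint union of $W_1,\dots,W_n$, and let $h(S)=\sum_i h_i(S\cap W_i)$ for profiles $h_i$ on $W_i$. Suppose that $\mathcal F\subseteq2^W$ is $h$-rich and that, for every $i$, the family $\mathcal D_i\subseteq2^{W_i}$ is not $h_i$-rich. Then some $A\in\mathcal F$ satisfies $A\cap W_i\notin\mathcal D_i$ for all $i$.*

Property (v) is the step that satisfies all agents at once. We first develop a way to verify its hypothesis for a single agent. For $S\subseteq V\times[q]$, write $S_j=\{e:(e,j)\in S\}$.

**Lemma 3.4.** *For $j\in[q]$, let $\mathcal F_j\subseteq2^V$ be $h_j$-rich. Let $\rho$ be the rank function of a matroid on $V\times[q]$ such that*

$$\rho(S)+\sum_{j=1}^q h_j(S_j)\ge|S|\qquad\text{for all }S\subseteq V\times[q].$$

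*Then there are sets $Z_j\in\mathcal F_j$ such that $\{(e,j):e\notin Z_j\}$ is independent.*

*Proof.* Consider all disjoint unions of an independent set and sets $Z_1\times\{1\},\dots,Z_q\times\{q\}$ with $Z_j\in\mathcal F_j$. By (i)–(iii), this family is rich for the profile $S\mapsto|S|$. Apply (iv) with $k=q|V|$. Since rich families are non-empty, the family has a member of size $k$. This member is $V\times[q]$. ∎

We mostly use *partition matroids*. Here the ground set is divided into blocks $T$ with integer capacities $b_T$, and a set is independent if it respects all capacities. If weights $y\in[0,1]^W$ satisfy $y(T)\le b_T$ for every block, then

$$\rho(S)=\sum_T\min\{|S\cap T|,b_T\}\ge y(S).\tag{1}$$

For $y\in[0,1]^V$, define the profiles $h_y^-(S)=\lfloor y(S)\rfloor$ and $h_y^+(S)=\lceil y(S)\rceil$. For $\mathcal F\subseteq2^V$, let

$$\mathcal F^+=\{A\cup X:A\in\mathcal F,\ X\subseteq V,\ |X|\le1\}.$$

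A family is *down-closed* if it contains all subsets of its members. If $\mathcal F$ is down-closed, so is $\mathcal F^+$.

**Lemma 3.5.** *Let $y\in[0,1]^V$, and let $q$ be a positive integer such that every $qy_e$ is an integer. Suppose that $\mathcal F$ is $h_y^-$-rich.*

1. *The family $\mathcal F^+$ is $h_y^+$-rich.*
2. *For every $h_y^+$-rich family $\mathcal G$, there are $Z_1\in\mathcal F$ and $Z_2,\dots,Z_q\in\mathcal G$ such that each $e\in V$ lies in at least $qy_e$ of these sets.*

*Proof.* The sets of size at most one form a matroid with rank function $\min\{|S|,1\}$. Since $\lfloor y(S)\rfloor+\min\{|S|,1\}\ge\lceil y(S)\rceil$, the first claim follows from (i)–(iii).

For the second claim, take the partition matroid on $V\times[q]$ in which the block $\{e\}\times[q]$ has capacity $q(1-y_e)$. Inequality (1), with weight $1-y_e$ on each pair $(e,j)$, gives $\rho(S)\ge|S|-\sum_j y(S_j)$. Hence

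$$\rho(S)+\lfloor y(S_1)\rfloor+\sum_{j=2}^q\lceil y(S_j)\rceil>|S|-1.$$

The left side is an integer, so Lemma 3.4 applies. Each $e$ is missing from at most $q(1-y_e)$ of the resulting sets. ∎

### 3.2 Doubly Monotone Valuations

We encode a bundle $B$ of agent $i$ by $B\triangle C_i$, the set of goods that she receives and chores that she avoids. Accordingly, let

$$y_{ie}=\begin{cases}x_{ie}&\text{if }e\in G_i,\\ 1-x_{ie}&\text{if }e\in C_i.\end{cases}$$

**Lemma 3.6.** *For every agent $i$, let $\mathcal D_i\subseteq2^{E_i}$ be down-closed and not $h_{y_i}^-$-rich. Then some orientation satisfies $\pi_i\triangle C_i\notin\mathcal D_i$ for all $i$.*

*Proof.* Let $W=\{(i,e):e\in E_i\}$, and identify $E_i$ with $W_i=\{i\}\times E_i$. Let $N_e^+=\{i\in N_e:e\in G_i\}$. Define a partition matroid on $W$ as follows.

- If $N_e^+\ne\emptyset$, the pairs $(i,e)$ with $i\in N_e^+$ form a block of capacity one. Every other pair $(i,e)$ forms its own block of capacity one.
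- If $N_e^+=\emptyset$, all pairs $(i,e)$ form a block of capacity $n_e-1$.

The $y$-weight of every block is at most its capacity. By (1), $\rho(S)\ge\sum_i h_{y_i}^-(S\cap W_i)$. Properties (i), (ii), and (v) therefore give an independent set whose part $Z_i$ in $W_i$ lies outside $\mathcal D_i$ for every $i$.

We now allocate each item $e$. If $N_e^+\ne\emptyset$, at most one agent $i\in N_e^+$ has $e\in Z_i$. Give $e$ to that agent if she exists, and to any agent of $N_e^+$ otherwise. If $N_e^+=\emptyset$, some $i\in N_e$ has $e\notin Z_i$, and we give $e$ to her.

Every agent $i$ receives all goods in $Z_i$ and no chore in $Z_i$. Thus $Z_i\subseteq\pi_i\triangle C_i$. As $\mathcal D_i$ is down-closed, $\pi_i\triangle C_i\notin\mathcal D_i$. ∎

*Proof of Theorem 3.1.* Let $\mathcal R_i$ consist of the bundles $A$ such that every bundle within one item of $A$ has value below $\mathsf{RS}_i$. Put $\mathcal D_i=\{A\triangle C_i:A\in\mathcal R_i\}$.

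We first check that $\mathcal D_i$ is down-closed. Let $A'$ arise from $A\in\mathcal R_i$ by deleting a good $e$ or adding a chore $e$. Then $v_i(A')\le v_i(A)$ and $A'\triangle\{e\}=A$. For every $f\ne e$, we have $v_i(A'\triangle\{f\})\le v_i(A\triangle\{f\})$. Hence $A'\in\mathcal R_i$.

Suppose that $\mathcal D_i$ is $h_{y_i}^-$-rich. Lemma 3.5 gives $Z_1,\dots,Z_{q_i}\in\mathcal D_i^+$ that contain each $e$ at least $q_iy_{ie}$ times. Since $\mathcal D_i^+$ is down-closed, we may shrink these sets until each $e$ appears exactly $q_iy_{ie}$ times. The bundles $Z_j\triangle C_i$ then form a rotation. Each is within one item of a member of $\mathcal R_i$, so each has value below $\mathsf{RS}_i$. This contradicts the definition of $\mathsf{RS}_i$.

Lemma 3.6 now gives an orientation with $\pi_i\notin\mathcal R_i$ for all $i$, that is, an RS1 orientation. ∎

### 3.3 Arbitrary Valuations

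Without monotonicity, we can neither shrink bundles nor hand out leftover items. We instead fix the size of every bundle and use property (iv), so that counting leaves nothing to shrink or hand out.

*Proof of Theorem 3.2.* Let $\mathcal R_i$ be the family of bundles that violate agent $i$'s guarantee, which is RS(1,1) in part 1 and RS1 in part 2. We claim the following.

$(\ast)$ *No rotation for agent $i$ has $B_1\in\mathcal R_i$ and every other $B_j$ within one exchange of a member of $\mathcal R_i$.*

In part 1, all bundles of such a rotation would have value below $\mathsf{RS}_i$, which is impossible. In part 2, we have $q_i=2$ and $B_2=E_i\setminus B_1$. Let $A\in\mathcal R_i$ satisfy $|A\triangle B_2|\le2$, and choose $B$ within one item of both $A$ and $B_2$. Then $E_i\setminus B$ is within one item of $B_1$. Both bundles of the rotation $(B,E_i\setminus B)$ thus have value below $\mathsf{RS}_i$, which is again impossible. This proves $(\ast)$. The rest of the proof is common to both parts.

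*Fixing the sizes.* Let $k_i=\lceil x_i(E_i)\rceil$. If $x_i(E_i)$ is an integer, put $V_i=E_i$. Otherwise, let $V_i$ consist of $E_i$ and a new dummy element. Define $y_i$ on $V_i$ by giving each real item weight $x_{ie}$ and the dummy weight $k_i-x_i(E_i)$. Then $y_i(V_i)=k_i$, and $q_iy_i$ is integral.

Let $\mathcal B_i$ consist of the $k_i$-element sets $Z\subseteq V_i$ with $Z\cap E_i\in\mathcal R_i$. Let $\mathcal D_i$ consist of $\mathcal B_i$ and all subsets of $V_i$ whose size differs from $k_i$.

*The family $\mathcal D_i$ is not $h_{y_i}^-$-rich.* Suppose that it is. Since $k_i-|V_i\setminus S|\le y_i(S)\le k_i$, both $h_{y_i}^-$ and $h_{y_i}^+$ satisfy the hypothesis of (iv) with $k=k_i$. Hence the family $\mathcal F$ of all subsets of members of $\mathcal B_i$ is $h_{y_i}^-$-rich. By Lemma 3.5, the down-closed family $\mathcal F^+$ is $h_{y_i}^+$-rich. By (iv) and (i), so is

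$$\mathcal G=\{Z\in\mathcal F^+:|Z|\le k_i\}.$$

Lemma 3.5 gives $Z_1\in\mathcal F$ and $Z_2,\dots,Z_{q_i}\in\mathcal G$ that contain each $e\in V_i$ at least $q_iy_{ie}$ times. Their total size is therefore at least $q_ik_i$, while each has size at most $k_i$. Thus each has size exactly $k_i$, and each $e$ appears exactly $q_iy_{ie}$ times.

It follows that $Z_1\in\mathcal B_i$, and that every other $Z_j$ shares at least $k_i-1$ elements with a member of $\mathcal B_i$. The bundles $Z_j\cap E_i$ form a rotation that contradicts $(\ast)$.

*Constructing the orientation.* Let $W$ be the disjoint union of the sets $V_i$. For each real item, let its copies form a block of capacity one. Let the dummies form one more block, of capacity $b=\sum_i k_i-m$. Every block has $y$-weight equal to its capacity. By (1) and properties (i), (ii), and (v), there is an independent set whose part $Z_i$ in $V_i$ lies outside $\mathcal D_i$ for every $i$.

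In particular, $|Z_i|=k_i$. The independent set therefore has $m+b$ elements and fills every block. Hence $\pi_i=Z_i\cap E_i$ defines a balanced orientation. Since $Z_i\notin\mathcal B_i$, we have $\pi_i\notin\mathcal R_i$. ∎

One item clearly cannot be saved in Theorem 3.1: consider two agents and one good. We next show that part 1 of Theorem 3.2 is also tight, and that two other natural shares cannot replace the rotation share. The second example is standard.

**Proposition 3.7.** *The following hold with uniform entitlements and all items relevant to all agents.*

1. *A balanced RS1 orientation need not exist, even for three agents with identical additive valuations.*
2. *For every integer $c\ge0$, there is a two-agent goods-instance such that, in every orientation, some agent remains below both $v_i(E)/2$ and $\max_B\min\{v_i(B),v_i(E\setminus B)\}$ after adding any $c$ items.*

*Proof.* For the first claim, take three items of values $1,1,-1$. Then $\mathsf{RS}_i\ge1/3$. A balanced orientation gives some agent only the chore, and one change raises her value to at most zero.

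For the second claim, arrange four blocks of $2c+1$ items in a $2\times2$ grid. Agent 1 has value one if she holds a full row, and zero otherwise. Agent 2 values columns in the same way. Both benchmarks are positive. If both agents could reach a positive value by adding $c$ items, each would hold at least $c+1$ items of the block where the row of agent 1 meets the column of agent 2. This is impossible. ∎

## 4 Strong Proportionality for Goods

In this section, we consider goods-instances and put $r_i=\max_{e\in E_i}n_e$. An agent competes with at most $r_i-1$ others for any one item, although she may have many competitors in total. We show that she can be treated as if she had only $r_i-1$ competitors altogether.

**Theorem 4.1.** *Every goods-instance has an orientation in which $\pi_i$ is EEF1($r_i$) for every agent $i$.*

*Proof.* Fix $i$, write $r=r_i$, and let $\mathcal D_i$ be the family of bundles that are not EEF1($r$) for agent $i$. Moving an item from one of the bundles $P_j$ to her own bundle preserves the condition of Definition 2.3. Hence $\mathcal D_i$ is down-closed.

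Under uniform entitlements, the weights of Lemma 3.6 satisfy $y_{ie}=1/n_e\ge1/r$. By that lemma and (i), it suffices to show that $\mathcal D_i$ is not rich for the profile $S\mapsto\lfloor|S|/r\rfloor$.

Suppose that it is. By Lemma 3.5, one member of $\mathcal D_i$ and $r-1$ members of $\mathcal D_i^+$ cover $E_i$. Since $\mathcal D_i$ is down-closed, there are disjoint sets $A_1,\dots,A_r\in\mathcal D_i$ that leave at most $r-1$ items uncovered. Let $A_t$ be the most valuable of them. Distribute the uncovered items among the other $r-1$ sets, at most one to each. The resulting partition shows that $A_t$ is EEF1($r$), a contradiction. ∎

**Theorem 4.2.** *Every goods-instance with subadditive valuations has a Pareto optimal orientation in which every agent $i$ satisfies*

$$v_i(\pi_i)\ \ge\ \frac1{r_i}\min_{\substack{X\subseteq E_i\\ |X|\le r_i-1}}v_i(E_i\setminus X)\ \ge\ \frac{v_i(E_i)-(r_i-1)\max_{e\in E_i}v_i(\{e\})}{r_i}.\tag{2}$$

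*For every $r$, the bound is tight on arbitrarily large additive instances in which all $r_i$ equal $r$.*

*Proof.* Take the orientation of Theorem 4.1. Agent $i$ has a partition $(\pi_i,P_2,\dots,P_{r_i})$ of $E_i$ and sets $X_j\subseteq P_j$ of size at most one with $v_i(P_j\setminus X_j)\le v_i(\pi_i)$. For $X=\bigcup_jX_j$, subadditivity gives

$$v_i(E_i\setminus X)\le v_i(\pi_i)+\sum_{j=2}^{r_i}v_i(P_j\setminus X_j)\le r_i\,v_i(\pi_i).$$

This proves the first inequality in (2). The second follows from subadditivity as well. The bounds do not depend on $\pi$, so an orientation that maximizes $\sum_i v_i(\pi_i)$ subject to (2) is Pareto optimal.

For tightness, let $r$ agents share $tr+r-1$ items of unit value. Both lower bounds equal $t$, and some agent receives at most $t$ items. ∎

For additive valuations on multigraphs, (2) is SPROP1. Given bundles in which every item appears at most $d$ times, we may take them as the sets $E_i$. Then $r_i\le d$, and the last expression in (2) is non-increasing in $r_i$. Thus Feige's bound holds for every $d$.

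## 5 Epistemic EF1 Orientations for Chores

EF1 orientations can fail to exist for chores because an agent sees only a small part of each neighbor's workload [23]. Definition 2.3 lets her pool the relevant chores done by all her neighbors, and this restores existence. In this section, we put $r_i=\min_{e\in E_i}n_e$.

**Theorem 5.1.** *Every chores-instance with $n_e\ge2$ for all $e$ has an orientation in which $\pi_i$ is EEF1($r_i$) for every agent $i$.*

*Proof.* Fix $i$ and write $r=r_i$. Let $\mathcal D_i$ consist of the sets $E_i\setminus A$ for which $A$ is not EEF1($r$). Moving a chore from her own bundle to $P_2$ preserves the condition of Definition 2.3, so $\mathcal D_i$ is down-closed. Under uniform entitlements, $y_{ie}=1-1/n_e\ge1-1/r$. By Lemma 3.6 and (i), it suffices to show that $\mathcal D_i$ is not rich for the profile

$$h(S)=\lfloor(1-1/r)|S|\rfloor=|S|-\lceil|S|/r\rceil.$$

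Suppose that it is. Regard $E_i\times[r]$ as the edge set of a complete bipartite graph between items and indices. Let $\rho$ be the rank function of the matroid of forests in this graph.

Consider an edge set $S$ and one of its non-trivial components, with $p$ indices and $u$ items. This component contributes $p+u-1$ to $\rho(S)$. Its contribution to $\sum_j\lceil|S_j|/r\rceil$ is an integer smaller than $p+pu/r\le p+u$. Hence $\rho(S)\ge\sum_j\lceil|S_j|/r\rceil$, which is the hypothesis of Lemma 3.4 with $\mathcal F_j=\mathcal D_i$. Taking complements, we obtain bundles $A_1,\dots,A_r$, none of them EEF1($r$), such that $\{(e,j):e\in A_j\}$ is a forest.

Choose $t\in[r]$ and $X\subseteq A_t$ with $|X|\le1$ to maximize $v_i(A_t\setminus X)$. Root every tree that contains an index at an index, using $t$ for its own tree. For $j\ne t$, let $P_j$ be the set of children of $j$. The sets $A_t$ and $P_j$, for $j\ne t$, are pairwise disjoint. Each $P_j$ is $A_j$ with at most one item removed, so $v_i(P_j)\le v_i(A_t\setminus X)$.

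Add all remaining items of $E_i$ to one of the sets $P_j$, which cannot raise its value. The resulting partition shows that $A_t$ is EEF1($r$), a contradiction. ∎

## 6 Conclusion

We showed that proportionality under relevance constraints has an ordinal form that survives the loss of additivity. The rotation share can be met up to one item for doubly monotone valuations and up to one exchange for arbitrary valuations. The same method gives the tight guarantee for monotone subadditive goods, for any number of relevant agents per item.

Two questions remain open. First, do RS1 orientations exist for arbitrary valuations and arbitrary relevance if balancedness is dropped? Second, our proofs use linear systems of at least exponential size. It would be valuable to know which non-additive classes admit efficient algorithms for these guarantees.

## References

[1] R. Aharoni and E. Berger. The intersection of a matroid and a simplicial complex. *Transactions of the AMS*, 358, 2006.

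[2] R. Aharoni and P. Haxell. Hall's theorem for hypergraphs. *Journal of Graph Theory*, 35, 2000.

[3] H. Aziz, S. Bouveret, I. Caragiannis, I. Giagkousi, and J. Lang. Knowledge, fairness, and social constraints. *AAAI*, 2018.

[4] H. Aziz, H. Moulin, and F. Sandomirskiy. A polynomial-time algorithm for computing a Pareto optimal and almost proportional allocation. *Operations Research Letters*, 48, 2020.

[5] I. Bezáková and V. Dani. Allocating indivisible goods. *SIGecom Exchanges*, 5, 2005.

[6] U. Bhaskar, A. R. Sricharan, and R. Vaish. On approximate envy-freeness for indivisible chores and mixed resources. *APPROX*, 2021.

[7] V. Bilò, M. Loebl, and C. Vinci. Approximately envy-free and equitable allocations of indivisible items for non-monotone valuations. arXiv:2503.05695.

[8] A. Björner. The homology and shellability of matroids and geometric lattices. In *Matroid Applications*, Cambridge University Press, 1992.

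[9] A. Bogomolnaia and H. Moulin. Guarantees in fair division: General or monotone preferences. *Mathematics of Operations Research*, 48, 2023.

[10] S. Bouveret and M. Lemaître. Characterizing conflicts in fair division of indivisible goods using a scale of criteria. *Autonomous Agents and Multi-Agent Systems*, 30, 2016.

[11] C. Chekuri, P. Kulkarni, R. Mehta, and J. Vondrák. Cycle cancellation for submodular fractional allocations and applications. arXiv:2511.21099.

[12] G. Christodoulou, A. Fiat, E. Koutsoupias, and A. Sgouritsa. Fair allocation in graphs. *EC*, 2023.

[13] G. Christodoulou and S. Mastrakoulis. Exact and approximate maximin share allocations in multi-graphs. arXiv:2506.20317.

[14] A. Deligkas, E. Eiben, T.-L. Goldsmith, and V. Korchemna. EF1 and EFX orientations. arXiv:2409.13616.

[15] M. Dupré la Tour and K. Fujii. Discrepancy and fair division for non-additive valuations. arXiv:2509.16802.

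[16] U. Feige. From multi-allocations to allocations, with subadditive valuations. Preprint, 2025.

[17] P. Haxell and T. Szabó. Improved integrality gap in max-min allocation: or topology at the North Pole. arXiv:2202.01143.

[18] A. Hollender, P. Manurangsi, R. Meka, and W. Suksompong. Discrepancy beyond additive functions with applications to fair division. arXiv:2509.09252.

[19] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46, 1990.

[20] B. Li and A. Sun. Toward constant-factor maximin share guarantees for subadditive valuations. arXiv:2611.05073.

[21] B. Li, A. Sun, and R. Wang. Settling PROPm and PROPavg in graphical resource allocation. arXiv:2610.10336.

[22] R. Meshulam. The clique complex and hypergraph matching. *Combinatorica*, 21, 2001.

[23] A. Sun, R. Wang, and B. Li. Fair orientations: Proportionality and equitability. arXiv:2602.18098.

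[24] Balanced fair division. arXiv:2612.29275.

[25] Constant-MMS allocations with subadditive valuations. arXiv:2612.31277.

[26] Constant-factor maximin share allocations over subadditive valuations. arXiv:2612.35816.

## Appendix

## A Proof of Lemma 3.3

All vector spaces are finite-dimensional over $\mathbb F_2$. For a chain complex $K$, we write $H_j(K)$ for its degree-$j$ cycles modulo boundaries. We use two standard facts.

- *Exact sequence.* For a subcomplex $K'\subseteq K$, the sequence $H_j(K')\to H_j(K)\to H_j(K/K')\to H_{j-1}(K')$ is exact.
- *Künneth formula.* $H_j(K\otimes L)\cong\bigoplus_{a+b=j}H_a(K)\otimes H_b(L)$.

A *labeled complex* on $W$ is a chain complex $K$ with a basis of *cells*. Each cell $c$ has a degree $\deg c\ge0$ and a label $\ell(c)\subseteq W$. Its boundary $\partial c$ is a sum of cells of degree $\deg c-1$ whose labels are contained in $\ell(c)$. There is a distinguished cell $o$, which is both the only cell of degree zero and the only cell with empty label. The cells with labels contained in $S$ span a subcomplex $K[S]$.

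The basic example is $\Lambda(W)$. It has one cell $[A]$ for each $A\subseteq W$, with degree $|A|$, label $A$, and boundary

$$\partial[A]=\sum_{a\in A}[A\setminus\{a\}].$$

A linear map $f:K\to L$ is *local* if $f(K[S])\subseteq L[S]$ for all $S$. It is a *morphism* if it also preserves degrees, commutes with $\partial$, and maps $o$ to $o$. A local map $f:K\to\Lambda(W)$ *uses* a set $A$ if $[A]$ has a non-zero coefficient in $f(c)$ for some cell $c$.

Given a profile $h$, we call $K$ *$h$-acyclic* if $H_j(K[S])=0$ whenever $j<h(S)$. We call it *$h$-small* if $\deg c\le h(\ell(c))$ for every cell $c$.

**Definition A.1.** A family $\mathcal F\subseteq2^W$ is *$h$-rich* if some morphism from an $h$-acyclic labeled complex to $\Lambda(W)$ uses only members of $\mathcal F$.

We need one preliminary lemma. Its second part is the usual acyclic carrier argument.

**Lemma A.2.** *For every profile $h$, some labeled complex is both $h$-small and $h$-acyclic. Moreover, if $K$ is $h$-small and $L$ is $h$-acyclic, there is a morphism $K\to L$.*

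*Proof.* Start with the cell $o$, and perform the following step for $j=1,\dots,\max h$. For every $S$ with $h(S)\ge j$ and every cycle $z$ of degree $j-1$ in the current complex $K[S]$, add a cell of degree $j$, label $S$, and boundary $z$. The result is $h$-small. It is $h$-acyclic because no cell of degree $j-1$ is added at step $j$ or later.

For the second claim, put $\phi(o)=o$ and proceed by degree. For a cell $c$ of degree $j\ge1$, the element $\phi(\partial c)$ is a cycle of $L[\ell(c)]$ of degree $j-1<h(\ell(c))$. It is therefore the boundary of a degree-$j$ element of $L[\ell(c)]$, which we take as $\phi(c)$. ∎

The tensor product $K\otimes L$ is again a labeled complex. Its cell $c\otimes d$ has degree $\deg c+\deg d$, label $\ell(c)\cup\ell(d)$, and boundary $\partial c\otimes d+c\otimes\partial d$. Note that $(K\otimes L)[S]=K[S]\otimes L[S]$.

We now prove the five properties.

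*Proof of (i).* Every morphism to $\Lambda(W)$ uses $\emptyset$, so a rich family is non-empty. Enlarging the family or decreasing the profile only weakens Definition A.1. A labeled complex on $W$ is also one on $W'\supseteq W$, with $K[S]=K[S\cap W]$. ∎

*Proof of (ii).* For a matroid $M$, let $L_M\subseteq\Lambda(W)$ be spanned by its independent sets. The inclusion is a morphism, and $L_M[S]$ is the complex of the restriction of $M$ to $S$. It thus suffices to show that $H_j(L_M)=0$ for $j$ below the rank of $M$. This is classical [8], and we recall the induction on the size of the ground set.

For rank zero, there is nothing to prove. Otherwise, choose an element $e$ that is not a loop. If $e$ lies in every basis, the complex is a cone and has no homology. If not, the independent sets avoiding $e$ span the complex of the deletion $M\setminus e$, which has the same rank as $M$. The quotient is the complex of the contraction $M/e$, whose rank is one smaller, with all degrees raised by one. Induction and the exact sequence give the claim. ∎

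*Proof of (iii).* Let $\phi:K\to\Lambda(W)$ and $\psi:L\to\Lambda(W)$ witness that $\mathcal F$ and $\mathcal G$ are rich. By the Künneth formula, $K\otimes L$ is $(h+g)$-acyclic.

Define $\omega:\Lambda(W)\otimes\Lambda(W)\to\Lambda(W)$ by sending $[A]\otimes[B]$ to $[A\cup B]$ if $A\cap B=\emptyset$, and to zero otherwise. This map commutes with $\partial$. The cases $|A\cap B|=0$ and $|A\cap B|\ge2$ are immediate. If $|A\cap B|=1$, then $\omega(\partial([A]\otimes[B]))$ consists of two copies of $[A\cup B]$, which cancel. Hence $\omega\circ(\phi\otimes\psi)$ is a morphism, and it uses only disjoint unions of a member of $\mathcal F$ and a member of $\mathcal G$. ∎

*Proof of (iv).* By Lemma A.2 and composition, there is a morphism $\phi:K\to\Lambda(W)$ that uses only members of $\mathcal F$, where $K$ is both $h$-small and $h$-acyclic. All used sets have size at most $k$. Let $\mathcal F'$ be the family of subsets of the $k$-element members of $\mathcal F$. We modify $\phi$ until it uses only members of $\mathcal F'$.

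For $A\subseteq S$, let $K^A[S]$ be the quotient of $K[S]$ by the subcomplex spanned by the cells whose labels do not contain $A$. We claim that

$$H_j(K^A[S])=0\qquad\text{for }j<k-|W\setminus S|.\tag{3}$$

For $A=\emptyset$, this follows from $h(S)\ge k-|W\setminus S|$. Otherwise, take $a\in A$ and put $A'=A\setminus\{a\}$. Then $K^{A'}[S\setminus\{a\}]$ is a subcomplex of $K^{A'}[S]$ with quotient $K^A[S]$. In the exact sequence

$$H_j(K^{A'}[S])\to H_j(K^A[S])\to H_{j-1}(K^{A'}[S\setminus\{a\}]),$$

both outer terms vanish by induction on $|A|$. This proves (3).

Now let $A$ be a largest used set outside $\mathcal F'$, and put $j=|A|$. Then $j<k$. No proper superset of $A$ is used, because $\mathcal F'$ is down-closed.

Let $\alpha(c)$ be the coefficient of $[A]$ in $\phi(c)$. Since $\phi$ is local, $\alpha$ is a linear functional on $K^A[W]$, supported in degree $j$. The value $\alpha(\partial c)$ is the coefficient of $[A]$ in $\partial\phi(c)$, which is zero because no proper superset of $A$ is used. Thus $\alpha$ vanishes on boundaries and, by (3), on all cycles of degree $j$. Consequently, $\alpha=\beta\circ\partial$ for some functional $\beta$ on $K^A[W]$ supported in degree $j-1$.

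We regard $\beta$ as a functional on $K$ that vanishes on cells whose labels do not contain $A$. We have $A\ne\emptyset$, since otherwise $1=\alpha(o)=\beta(\partial o)=0$. Hence $\beta(o)=0$. Define

$$\phi'(c)=\phi(c)+\beta(\partial c)\,[A]+\beta(c)\,\partial[A].$$

This map is local, preserves degrees, and maps $o$ to $[\emptyset]$. Both $\partial\phi'(c)$ and $\phi'(\partial c)$ equal $\phi(\partial c)+\beta(\partial c)\,\partial[A]$, so it is a morphism.

The coefficient of $[A]$ in $\phi'(c)$ is $\alpha(c)+\beta(\partial c)=0$. Thus $\phi'$ does not use $A$, and every newly used set has size $j-1$. Repeating this step eliminates all used sets outside $\mathcal F'$, in decreasing order of size. ∎

*Proof of (v).* For each $i$, choose a labeled complex $K_i$ on $W_i$ that is $h_i$-small and $h_i$-acyclic. Let $\mathcal H_i$ be the space of all local maps $K_i\to\Lambda(W_i)$. It has one coordinate for every pair $(c,A)$ with $A\subseteq\ell(c)$, namely the coefficient of $[A]$ in $f(c)$. Let $\varepsilon_i$ be the coordinate $(o,\emptyset)$, and define $\delta_i:\mathcal H_i\to\mathcal H_i$ by

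$$\delta_if=\partial f+f\partial.$$

Then $\delta_i^2=0$. Also $\varepsilon_i\circ\delta_i=0$, because $\partial o=0$ and $f(o)$ is a multiple of $[\emptyset]$.

*A certificate for each agent.* Let $U_i\subseteq\mathcal H_i$ be the subspace of maps that use only members of $\mathcal D_i$. We claim that $\varepsilon_i$ vanishes on $U_i\cap\ker\delta_i$. Otherwise, take $f$ in this space with $f(o)=[\emptyset]$, and keep only its coordinates with $\deg c=|A|$. Since $\partial$ lowers all degrees by one, the resulting map still commutes with $\partial$. It is a morphism that uses only members of $\mathcal D_i$, contradicting the assumption that $\mathcal D_i$ is not $h_i$-rich.

The annihilator of an intersection of subspaces is the sum of their annihilators. Therefore

$$\varepsilon_i=\lambda_i+\mu_i\circ\delta_i,\tag{4}$$

where $\mu_i$ is a linear functional and $\lambda_i$ is a sum of coordinates $(c,A)$ with $A\notin\mathcal D_i$. Composing (4) with $\delta_i$ gives $\lambda_i\circ\delta_i=0$.

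*Multiplying the certificates.* Since the sets $W_i$ are disjoint, $K=K_1\otimes\dots\otimes K_n$ is $h$-small. By Lemma A.2 and the richness of $\mathcal F$, there is a morphism $\Phi:K\to\Lambda(W)$ that uses only members of $\mathcal F$.

We have $\Lambda(W)=\Lambda(W_1)\otimes\dots\otimes\Lambda(W_n)$. A set $A$ is contained in the label of $c_1\otimes\dots\otimes c_n$ exactly when $A\cap W_i\subseteq\ell(c_i)$ for all $i$. Hence the space of local maps $K\to\Lambda(W)$ is $\mathcal H_1\otimes\dots\otimes\mathcal H_n$. On this space, the operator $\delta f=\partial f+f\partial$ is the sum of the operators $\delta_i$, each acting on its own factor. As $\Phi$ is a morphism, $\delta\Phi=0$.

For $0\le t\le n$, define the functional

$$T_t=\lambda_1\otimes\dots\otimes\lambda_t\otimes\varepsilon_{t+1}\otimes\dots\otimes\varepsilon_n.$$

By (4) and the identities $\lambda_i\circ\delta_i=\varepsilon_i\circ\delta_i=0$,

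$$T_{t-1}+T_t=(\lambda_1\otimes\dots\otimes\lambda_{t-1}\otimes\mu_t\otimes\varepsilon_{t+1}\otimes\dots\otimes\varepsilon_n)\circ\delta.$$

It follows that $T_{t-1}(\Phi)=T_t(\Phi)$ for every $t\in[n]$. Since $\Phi(o)=[\emptyset]$, we conclude that

$$(\lambda_1\otimes\dots\otimes\lambda_n)(\Phi)=T_0(\Phi)=1.$$

The left side is a sum of coordinates of $\Phi$, each belonging to a set $A$ with $A\cap W_i\notin\mathcal D_i$ for all $i$. At least one of these coordinates is non-zero. The corresponding set $A$ is used by $\Phi$, and hence lies in $\mathcal F$. ∎
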